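# No Labels, No Errors: The Exact Cost of Indecisions in High-Dimensional Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering procedure can lower its error rate by leaving some observations undecided. For a known symmetric two-component Gaussian mixture, the best trade-off is explicit. We determine it when the center is unknown, no labels are observed, and the dimension is arbitrary. Up to a factor $1+o(1)$, the minimax selective risk equals the oracle risk of a one-dimensional mixture with an explicit effective separation $r_*$. This holds whenever the number of decisions diverges and the oracle risk is at least $n^{-O(1)}$. A polynomial-time procedure, calibrated without labels, attains this risk.

We also show that the largest fraction of $n$ observations that can be clustered without a single error is $\Phi(2r_*-\sqrt{2\log n}+o(1))$. This formula covers the whole range from the spectral threshold to exact recovery, and it contains a further sharp transition between them. Below the spectral threshold, no growing number of decisions can beat a coin flip.

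## 1 Introduction

We study how reliable a clustering can be made through indecisions, when the clusters must be learned from the same unlabeled data. Ndaoud, Radchenko and Rava (2024) found that indecisions can be remarkably cheap. In a known one-dimensional Gaussian mixture, an error rate $\delta$ normally requires separation about $\sqrt{2\log(1/\delta)}$. Above half of this value, a vanishing proportion of indecisions suffices. Below half, almost every observation must be left undecided.

To transfer such statements to data, one usually estimates the class probabilities consistently and calibrates on labeled observations. Neither step is available in high-dimensional clustering. The known formulas for the average error do not settle the matter, because a selective procedure depends on exceptional observations. A nonlinear procedure might conceivably locate $\sqrt n$ observations whose labels are nearly certain, even when average accuracy is no better than chance.

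The question of this paper is therefore: *how many indecisions are needed to reach a prescribed error rate, including zero, when the mixture has to be learned?* We show that the whole cost of learning is the replacement of the separation by one number $r_*$. Table 1 gives the answer for zero errors.

**Table 1.** How many of $n$ observations can be clustered with no error.

| Effective separation $r_*$ | Number of error-free decisions |
|---|---|
| $0$ | no growing number |
| a constant $r>0$ | $\exp\{(2r+o(1))\sqrt{2\log n}\}$ |
| $c\sqrt{2\log n}$, $0<c<1/2$ | $n^{4c(1-c)+o(1)}$ |
| $\frac12\sqrt{2\log n}+x$ | $(\Phi(2x)+o(1))\,n$ |
| $c\sqrt{2\log n}$, $1/2<c<1$ | $n-n^{4c(1-c)+o(1)}$ |
| $c\sqrt{2\log n}$, $c>1$ | $n$ |

Section 2 treats a fixed proportion of indecisions and a fixed error rate, and gives the procedure. Section 3 presents the phase transition and the posterior approximation behind the lower bounds. Section 4 discusses scope. All proofs are in the appendix.

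### 1.1 Problem Formulation

We observe
$$X_i=Y_i\theta+\xi_i\in\mathbb R^p,\qquad i=1,\dots,n.$$
The hidden labels $Y_i$ are uniform on $\{\pm1\}$, the noise vectors are $N(0,I_p)$, and all are independent. The center $\theta$ is unknown, and $\Delta=\|\theta\|>0$.

A *procedure* is a possibly randomized function $\hat Y\in\{-1,0,1\}^n$ of the observations, with $0$ standing for an indecision. Its numbers of decisions and errors are
$$D=\#\{i:\hat Y_i\ne0\},\qquad W=\min_{s=\pm1}\#\{i:\hat Y_i=-sY_i\}.$$
Its indecision mass is $1-\mathbf E_\theta D/n$, and its selective risk is $\mathbf E_\theta W/\mathbf E_\theta D$. For $\gamma\in[0,1)$, define
$$\mathcal R_{n,p,\Delta}(\gamma)=\inf_{\hat Y}\ \sup_{\|\theta\|=\Delta}\frac{\mathbf E_\theta W}{\mathbf E_\theta D}.$$
The infimum is over procedures with indecision mass at most $\gamma$ at every $\theta$ of norm $\Delta$.

The benchmark is the known scalar mixture $\frac12N(r,1)+\frac12N(-r,1)$. Its optimal rule decides when $|x|\ge t$ (Chow, 1970; Ndaoud, Radchenko and Rava, 2024), which has probability
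$$\mathcal C_r(t)=\bar\Phi(t-r)+\bar\Phi(t+r).$$
Let $t_r(\gamma)\ge0$ solve $\mathcal C_r(t)=1-\gamma$. The oracle risk is
$$\mathcal R_r(\gamma)=\frac{\bar\Phi(r+t_r(\gamma))}{1-\gamma}.$$

### 1.2 Related Literature

#### 1.2.1 Classification and Clustering with Indecisions

The reject option goes back to Chow (1970), and its effect on error exponents to Forney (1968). Kalan, Deng and Hamidi (2026) and Rava and Gang (2026) study class-conditional error constraints with labeled data. The closest unsupervised work is Marandon et al. (2022). They control a version of our selective risk, and prove optimality up to additive terms when the parameters can be estimated consistently.

#### 1.2.2 High-Dimensional Gaussian Mixtures

For diverging signal strength, Ndaoud (2022) found the optimal error exponent and the threshold for exact recovery. See also Abbe, Fan and Wang (2022), X. Chen and Yang (2021), and J. Chen and Yang (2026). Xie and Huo (2026) resolved the critical window of exact recovery for $p=O(n)$.

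For fixed $\Delta$ and $p/n$, the limiting Bayes error is known (Lesieur et al., 2016; Miolane, 2017; Lelarge and Miolane, 2019). Our definition of $r_*$ is their fixed-point equation. Montanari and Wu (2022) treat diverging aspect ratios.

### 1.3 Comparison to Existing Approaches

The lower bounds for strong signals reveal the other labels to the statistician. This overstates the available information at bounded signal strength, and misses the spectral threshold. The results for bounded signals describe a typical observation, with additive error $o(1)$. They do not determine the selective risk when the proportion of decisions vanishes. We need relative accuracy on events of polynomially small probability.

Several tools come from earlier work.

- Adding a little side information to make a posterior concentrate is standard (Montanari, 2008; Barbier, 2019), and gives bounds in mean square. El Alaoui, Krzakala and Jordan (2020) obtain exponential overlap bounds in the spiked Wigner model by interpolation.
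- We control all moments by averaging posterior means over time, a device from information theory (Yang and Barron, 1999). Our use of gradients of smoothed functions is related to Eldan (2018).
- Our estimator is spectrally initialized approximate message passing (Montanari and Venkataramanan, 2021). Its analysis uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) in a form close to Li and Wei (2022), and the auxiliary linear phase of Mondelli and Venkataramanan (2021).

### 1.4 Our contributions

Theorem 1 determines the minimax selective risk, including its leading constant, with no condition on $p$. Theorem 2 reaches a prescribed error rate without labels or knowledge of $\Delta$. Theorem 3 determines the optimal number of error-free decisions. The lower bounds rest on Theorem 4, which approximates the posterior probabilities of all pairs of labels simultaneously, with vanishing relative error.

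### 1.5 Notation

Limits are taken as $n\to\infty$, and $p,\Delta,\gamma,\delta$ may depend on $n$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\zeta$ for a standard normal variable. The matrices $X$ and $\Xi$ have rows $X_i$ and $\xi_i$. Set
$$L=\log n,\qquad \kappa=p/n,\qquad a=\Delta^2/\kappa,\qquad \lambda=\Delta^4/\kappa.$$

The symbol $\tilde O$ hides powers of $L$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $U\prec\eta$ if $(\mathbf E|U|^k)^{1/k}=\tilde O(\eta)$ for every fixed $k$. This implies $|U|\le n^\varepsilon\eta$ w.o.p. for every fixed $\varepsilon>0$.

## 2 Selective Clustering in Any Dimension

Let $\psi(s)=\mathbf E\tanh(s+\sqrt s\,\zeta)$. The *effective separation* $r_*$ is the largest solution $r\ge0$ of
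$$r^2=\frac{\Delta^4\,\psi(r^2)}{\Delta^2\psi(r^2)+p/n}. \tag{1}$$
It is positive exactly above the spectral threshold, that is, when $\Delta^4>p/n$. It satisfies
$$\frac{\Delta^4-p/n}{\Delta^2+p/n}\le r_*^2\le\frac{\Delta^4}{\Delta^2+p/n}, \tag{2}$$
and these bounds differ by less than one. We assume throughout that
$$r_*=O(\sqrt{\log n}). \tag{3}$$
For $1-\gamma\ge1/n$, this says exactly that $\mathcal R_{r_*}(\gamma)\ge n^{-O(1)}$.

### 2.1 Fixed proportion of indecisions

**Theorem 1.** *If $n(1-\gamma)\to\infty$, then for any sequence of dimensions $p$,*
$$\mathcal R_{n,p,\Delta}(\gamma)=(1+o(1))\,\mathcal R_{r_*}(\gamma).$$
*Algorithm 2, run with budget $\gamma$, attains this risk in polynomial time without knowing $\Delta$.*

Some condition on $n(1-\gamma)$ is necessary, because a single decision is never wrong up to a global sign.

Since $\mathcal R_0\equiv1/2$, indecisions do not help at or below the spectral threshold. At the other extreme, $\gamma=0$ gives the minimax misclustering rate $(1+o(1))\bar\Phi(r_*)$, which identifies the constant in front of the known exponential rate.

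### 2.2 Fixed Error Rate

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $\delta\le1/2$ and $n(1-\gamma)\to\infty$. The following hold for all large $n$.*

*(i) If $\mathcal R_{r_*}(\gamma)\le(1-\varepsilon)\delta$, then Algorithm 2, given only the target $\delta$, has selective risk at most $\delta$. Its indecision mass is at most $\gamma$ plus a negligible term.*

*(ii) If $\mathcal R_{r_*}(\gamma)\ge(1+\varepsilon)\delta$, no procedure has selective risk at most $\delta$ and indecision mass at most $\gamma$ at every $\theta$ of norm $\Delta$.*

The target may be $\delta=n^{-100}$, far below any rate that could be checked by counting errors on $n$ labeled observations.

### 2.3 Calibration

We first estimate a direction. Given $\lambda>1$, put $a=\sqrt{\lambda/\kappa}$ and $r_0^2=(\lambda-1)/(1+a)$. For $\ell<0$, set
$$r_\ell=r_0,\qquad f_\ell(x)=\frac{r_0x}{1+r_0^2},\qquad q_\ell=\frac{r_0^2}{1+r_0^2}.$$
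For $\ell\ge0$, set $f_\ell(x)=\tanh(r_\ell x)$ and $q_\ell=\psi(r_\ell^2)$. For every $\ell$, set
$$d_\ell=r_\ell(1-q_\ell),\qquad c_\ell=\sqrt{q_\ell(1+aq_\ell)},\qquad r_{\ell+1}=\sqrt\lambda\,q_\ell/c_\ell. \tag{4}$$
The last equation is consistent with $r_\ell=r_0$ for $\ell\le0$.

**Algorithm 1: Estimating a direction**

1. Compute the top eigenvalue $\hat\mu$ and a unit top eigenvector $\hat v$ of $A=(XX^\top-pI)/\sqrt{np}$. If $\hat\mu\le2+\kappa^{-1/2}$, return any unit vector.
2. Estimate $\lambda>1$ by solving $\hat\mu=\lambda^{1/2}+\lambda^{-1/2}+\kappa^{-1/2}$. Use this estimate in (4) and below.
3. Set $x^0=\sqrt{n(1+r_0^2)}\,\hat v$ and $u^0=X^\top x^0/(n+\sqrt{np\lambda})$.
4. For $0\le\ell<T=\lceil\sqrt L\rceil$, with $f_\ell$ applied coordinatewise, set
$$v^\ell=f_\ell(x^\ell),\qquad u^{\ell+1}=\frac{X^\top v^\ell-nd_\ell u^\ell}{c_\ell\sqrt{np}},\qquad x^{\ell+1}=Xu^{\ell+1}-\frac{\sqrt\kappa}{c_\ell}v^\ell.$$
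5. Return $u=u^T/\|u^T\|$.

**Proposition 1.** *If $\kappa\ge L^{-4}/2$ and $r_*\ge1/L$, then $|u\cdot\theta|\ge r_*-O(L^{-3/4})$ w.o.p.*

On held-out observations, $u\cdot X_i$ follows exactly a scalar mixture with separation $|u\cdot\theta|$. Its second moment reveals this separation, so calibration needs no labels.

**Algorithm 2: Clustering with Indecisions**

1. If $p<n/L^4$, append independent $N(0,1)$ coordinates until $p=\lceil n/L^4\rceil$. Split the indices into $K=\lceil L^3\rceil$ nearly equal folds $\mathcal B_1,\dots,\mathcal B_K$, and put $\mathcal B_{K+1}=\mathcal B_1$.
2. Let $u_k$ be the output of Algorithm 1 on the observations outside $\mathcal B_k\cup\mathcal B_{k+1}$. Define $\hat r_k\ge0$ by
$$\hat r_k^2=\Big(\frac{(\|X_{\mathcal B_{k+1}}u_k\|-2L)_+^2}{|\mathcal B_{k+1}|}-1\Big)_+.$$
3. For $k=2,\dots,K$, change the sign of $u_k$ if needed so that
$$\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k}(u_{k-1}\cdot X_i)(u_k\cdot X_i)\ge u_{k-1}\cdot u_k.$$
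4. Choose $t_k$ according to the goal.
   - *Budget $\gamma$:* $t_k=t_{\hat r_k}(\gamma')$, where $\gamma'=(\gamma-e^{-L^2})_+$.
   - *Target $\delta$:* the smallest $t\ge0$ with $\bar\Phi(t+\hat r_k)\le(1-1/L)\,\delta\,\mathcal C_{\hat r_k}(t)$, or $\infty$ if there is none.
   - *No errors:* $t_k=(\sqrt{2L}-\hat r_k)_+$.
5. For $i\in\mathcal B_k$, return $\hat Y_i=\operatorname{sign}(u_k\cdot X_i)\,\mathbf 1\{|u_k\cdot X_i|\ge t_k\}$.

## 3 Theory

### 3.1 Error-free clustering: A sharp phase transition

**Theorem 3.** *Let $z=\sqrt{2\log n}$ and fix $\varepsilon>0$.*

*(i) Suppose $r_*\ge L^{-1/2}$, and run Algorithm 2 with the goal of no errors. With probability tending to one,*
$$W=0\qquad\text{and}\qquad D\ge\lfloor n\Phi(2r_*-z-\varepsilon)\rfloor.$$
*If $r_*\ge z+\varepsilon$, then also $D=n$ with probability tending to one.*

*(ii) If $r_*\le z-\varepsilon$, every procedure satisfies*
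$$\inf_{\|\theta\|=\Delta}\mathbf P_\theta\big(W=0,\ D\ge n\Phi(2r_*-z+\varepsilon)\big)\to0.$$

The first row of Table 1 follows from Theorem 1. The others follow from Theorem 3 and Gaussian tail estimates.

The error-free fraction passes from zero to one at $r_*=z/2$. By (2), this happens to first order at
$$\Delta^2=\frac{\log n}{4}\Big(1+\sqrt{1+\frac{8p}{n\log n}}\Big).$$
The exact recovery threshold of Ndaoud (2022) is $\Delta^2=(1+\sqrt{1+2p/(n\log n)})\log n$. Thus $o(n)$ indecisions divide the required separation by $2$ when $p\ll n\log n$, but only by $\sqrt2$ when $p\gg n\log n$.

### 3.2 Plug-in rules

The next result explains why no procedure improves on a linear plug-in rule. Let $\pi(s)=1/(1+e^{-2s})$ and $\epsilon_n=n^{-1/30}$.

**Theorem 4.** *Let $\theta$ be uniform on the sphere of radius $\Delta$. On an extended probability space, there are a $\sigma$-field $\mathcal F\supset\sigma(X)$, $\mathcal F$-measurable scores $S_1,\dots,S_n$, and a number $0\le r\le r_*+O(1/L)$ with the following properties, uniformly in $i\ne j$.*

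*(a) W.o.p., for all $y,y'\in\{\pm1\}$,*
$$\mathbf P(Y_i=y,Y_j=y'\mid\mathcal F)=(1+O(\epsilon_n))\,\pi(yS_i)\,\pi(y'S_j).$$

*(b) There are variables $S_i',S_j'$, w.o.p. within $\epsilon_n$ of $S_i,S_j$, such that uniformly over measurable $f:\mathbb R^2\to[0,1]$,*
$$\mathbf Ef(S_i',S_j')=(1+O(\epsilon_n))\,\mathbf Ef(S,S^\circ)+\text{negligible}.$$
*Here $S$ and $S^\circ$ are independent copies of $r^2Y_1+r\zeta$.*

The proof constructs an estimate $b$ such that no direction computed from the data correlates with $\theta-b$, except with negligible probability. It then shows that no test can distinguish a held-out observation centered at $\pm\theta$ from one centered at $\pm b$, even on polynomially rare events.

## 4 Extensions

Our results concern two balanced, symmetric components with known isotropic noise. We do not treat more components, unknown covariance, or risks smaller than every power of $n$. The tuning of Algorithm 2 was chosen for the asymptotic analysis, and we make no claim about its performance at moderate sample sizes.

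## Appendix A. Main Proofs

### A.1 Scalar lemmas

**Lemma 1.** *The risk $\mathcal R_r(\gamma)$ is nonincreasing in $r$ and in $\gamma$. If $r,r'=O(\sqrt L)$ and $1-\gamma\ge1/n$, then $t_r(\gamma)=O(\sqrt L)$ and*
$$|\log\mathcal R_r(\gamma)-\log\mathcal R_{r'}(\gamma)|=O(\sqrt L\,|r-r'|).$$

*Proof.* By log-concavity, $\bar\Phi(t+r)/\bar\Phi(t-r)$ is nonincreasing in $t$. This gives monotonicity in $\gamma$. Implicit differentiation gives $\partial_rt_r=\tanh(rt_r)\in[0,1]$. Also $1-\gamma\le2\bar\Phi(t_r-r)$, so $t_r\le r+\sqrt{2L}$. Finally, $0\le-(\log\bar\Phi)'(x)\le1+x$ for $x\ge0$. ∎

Put $\Psi=\lambda\psi/(1+a\psi)$, so that (1) reads $r^2=\Psi(r^2)$.

**Lemma 2.** *The function $\psi$ is increasing and $1$-Lipschitz, (2) holds, and $r_*>0$ if and only if $\lambda>1$. Moreover, for an absolute constant $C$:*

*(a) If $\lambda>1$, the sequence (4) satisfies $r_*/C\le r_0\le r_\ell\le r_*$ and $r_*-r_T\le CT^{-3/2}$.*

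*(b) If $0\le Q\le\Psi(Q)+\eta$ with $0\le\eta\le1$, then $\sqrt Q\le r_*+C\eta^{1/4}$.*

*(c) If $\kappa\le1$, then $0\le\Delta-r_*\le2\kappa^{1/4}$. For any $\kappa$, replacing it by $(1+\eta)\kappa$ lowers $r_*^2$ by at most $C\eta(1+r_*^2)$.*

*Proof.* The posterior mean of a uniform sign $Y$ given $sY+B_s$, with $B$ a Brownian motion, is $\tanh(sY+B_s)$. Its second moment is $\psi(s)$. Comparison with the best linear estimator gives $s/(1+s)\le\psi(s)\le1$.

Itô's formula gives $\psi'(s)=\mathbf E\operatorname{sech}^4(s+\sqrt s\zeta)$. This is strictly decreasing because $|s+\sqrt s\zeta|$ is stochastically increasing. Near zero it equals $1-2s+O(s^2)$.

Hence $\chi(s)=s/\psi(s)$ has a positive continuous derivative that tends to one at zero and at infinity. Also $s\le\chi(s)\le1+s$ and $\chi(s)=1+s+O(s^2)$. The function $J(s)=\chi(s)+as$ therefore satisfies $J(0)=1$, $J'\asymp1+a$, and
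$$\Psi(s)-s=\frac{\psi(s)}{1+a\psi(s)}\,(\lambda-J(s)).$$
Thus $s_*=r_*^2$ is zero if $\lambda\le1$, and solves $J(s_*)=\lambda$ otherwise. This gives (2). It also shows that $\Psi(s)-s$ has the sign of $s_*-s$ for $s>0$, with
$$|\Psi(s)-s|\ge c\,(s\wedge1)\,|s_*-s|. \tag{5}$$
Part (b) follows from (5).

For (a), let $s_0=r_0^2$. The bounds on $J$ give $s_0\le s_*\le Cs_0$ and
$$s_*-s_0\le C(1+s_0-\chi(s_0))\le C(s_0\wedge1)^2.$$
For $\ell\ge0$, the iterates $r_{\ell+1}^2=\Psi(r_\ell^2)$ increase and stay below $s_*$. By (5),
$$r_*-r_T\le C(s_0\wedge1)^{3/2}e^{-cT(s_0\wedge1)}\le C'T^{-3/2}.$$

For (c), either $\Delta\le\kappa^{1/4}$, or (2) gives $\Delta^2-s_*\le\kappa+\kappa/\Delta^2\le2\sqrt\kappa$. After the change of $\kappa$, the new solution $s'\le s_*$ satisfies $J(s')\ge\lambda-\eta\chi(s')$. The last claim follows from $J'\ge c$. ∎

Since $\kappa a^2=\lambda\le1+r_*^2(1+a)$, assumption (3) implies
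$$a,\lambda=\tilde O(1)\qquad\text{whenever }\kappa\ge L^{-4}/2. \tag{6}$$

### A.2 Proof of Theorem 4

If $\kappa<L^{-4}$, take $\mathcal F=\sigma(X,\theta)$, $S_i=\theta\cdot X_i$ and $r=\Delta$. Both claims hold exactly, and $r\le r_*+2/L$ by Lemma 2(c).

Assume from now on that $\kappa\ge L^{-4}$. Until Step 4, we use the prior $\theta\sim N(0,\sigma^2I_p)$, where $\sigma^2=\Delta^2/p=a/n$. Introduce side information $Z_\tau=\tau\theta+B_\tau$, with $B$ an independent Brownian motion in $\mathbb R^p$. Let $\mathcal F_\tau$ be generated by $X_3,\dots,X_n$, the path $Z_{[0,\tau]}$, and independent auxiliary randomness.

**Lemma 3.** *Let $h=n^{2/3}$. There are numbers $\tau_1\le n^{5/6}$ and $Q\in[0,2\lambda]$, and a function $b$ of $(X_3,\dots,X_n,Z_{[0,\tau_1]})$, such that*
$$\|b\|^2-Q\prec n^{-1/12},\qquad u\cdot(\theta-b)\prec n^{-1/12}. \tag{7}$$
*The second bound is uniform over $\mathcal F_{\tau_1+h}$-measurable vectors $u$ with $\|u\|\le1$.*

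*Proof.* Let $\tau\le n$, $\nu=n-2+\tau$, $m_\tau=\mathbf E[\theta\mid\mathcal F_\tau]$ and $Q_\tau=\mathbf E\|m_\tau\|^2$. If the labels are also revealed, the posterior mean is a centered Gaussian vector with expected squared norm at most $p\nu\sigma^4\le2\lambda$. Jensen's inequality gives $\|m_\tau\|\prec1$ and $Q_\tau\le2\lambda$. Moreover, $Q_\tau$ is nondecreasing.

*Concentration of the likelihood.* Let $\Lambda_\tau$ be the log-density of $(X_3,\dots,X_n,Z_{[0,\tau]})$ with respect to its law at $\theta=0$. Integrating out $\theta$ gives
$$\Lambda_\tau=\tfrac12\Upsilon^2-(n-2)\log2-\tfrac p2\log(1+\nu\sigma^2),$$
where
$$\Upsilon^2=2\log\sum_{y\in\{\pm1\}^{n-2}}e^{g_y^2/2},\qquad g_y=\frac{\sigma\,\|\sum_iy_iX_i+Z_\tau\|}{\sqrt{1+\nu\sigma^2}}.$$
Given the labels, the matrix with rows $X_3,\dots,X_n,Z_\tau/\sqrt\tau$ equals $(I+\sigma^2\tilde Y\tilde Y^\top)^{1/2}G$. Here $\tilde Y=(Y_3,\dots,Y_n,\sqrt\tau)$ and $G$ is standard Gaussian; omit the last row if $\tau=0$.

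Each $g_y$ is therefore Lipschitz in $G$ with constant $\sigma\sqrt\nu\le\sqrt{2a}$. So is $\Upsilon$, because $\nabla\Upsilon$ is a convex combination of the vectors $(g_y/\Upsilon)\nabla g_y$ and $g_y\le\Upsilon$. The law of $\Upsilon$ does not depend on the labels.

Convexity of relative entropy gives $\mathbf E\Lambda_\tau\le\nu\Delta^2/2$, and hence $\mathbf E\Upsilon^2\le2n+2\nu\Delta^2$. Gaussian concentration now bounds every fixed $L^k$ norm of $\Upsilon^2-\mathbf E\Upsilon^2$ by $O(\sqrt{n(a+\lambda)}+a)$. By (6),
$$\Lambda_\tau-\mathbf E\Lambda_\tau\prec\sqrt n. \tag{8}$$

*Choice of $b$.* Define the gain $\Gamma(w)=2w\cdot\theta-\|w\|^2$. Then $\mathbf E\Gamma(m_\tau)=Q_\tau$, and Itô's formula gives
$$d\Lambda_\tau=\tfrac12\Gamma(m_\tau)\,d\tau+m_\tau\cdot dB_\tau. \tag{9}$$
By the pigeonhole principle, some interval $[\tau_0,\tau_0+3h]\subset[0,n^{5/6}]$ has $Q_{\tau_0+3h}-Q_{\tau_0}=\tilde O(n^{-1/6})$. Put
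$$\tau_j=\tau_0+jh,\qquad Q=Q_{\tau_0},\qquad b=\frac1h\int_{\tau_0}^{\tau_1}m_\tau\,d\tau.$$
By concavity of $\Gamma$ and (9),
$$\Gamma(b)\ge\frac2h(\Lambda_{\tau_1}-\Lambda_{\tau_0})-\frac2h\int_{\tau_0}^{\tau_1}m_\tau\cdot dB_\tau.$$
The first term has mean at least $Q$, and the stochastic integral is $\prec\sqrt h$. So (8) gives
$$(Q-\Gamma(b))_+\prec n^{-1/6}. \tag{10}$$

*No estimator has a larger gain.* Let $w$ be $\mathcal F_{\tau_2}$-measurable with $\|w\|\prec1$, and set
$$\Pi=\exp\Big\{w\cdot(Z_{\tau_3}-Z_{\tau_2})-\tfrac h2\|w\|^2-(\Lambda_{\tau_3}-\Lambda_{\tau_2})\Big\}.$$
Given $\mathcal F_{\tau_2}$, this is the density of Brownian motion with drift $w$ with respect to the true law of the increments of $Z$. Thus $\mathbf E\Pi=1$, and $(\log\Pi)_+\prec1$ by Markov's inequality. Rearranging,
$$\Gamma(w)=\frac2h\Big\{\Lambda_{\tau_3}-\Lambda_{\tau_2}+\log\Pi-w\cdot(B_{\tau_3}-B_{\tau_2})\Big\}.$$
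Since $\frac2h\mathbf E(\Lambda_{\tau_3}-\Lambda_{\tau_2})\le Q_{\tau_3}$, we obtain
$$(\Gamma(w)-Q)_+\prec n^{-1/6}. \tag{11}$$

Take $w=b\pm\eta u$ with $\eta=n^{-1/12}$. Then
$$\Gamma(w)-\Gamma(b)=\pm2\eta\,u\cdot(\theta-b)-\eta^2\|u\|^2,$$
so (10) and (11) give the second bound in (7). They also give $\Gamma(b)-Q\prec n^{-1/6}$. The first bound follows from $\Gamma(b)=\|b\|^2+2b\cdot(\theta-b)$. ∎

**Lemma 4.** *Let $f:\mathbb R^d\to[e^{-L^2},1]$ be measurable, and let $F(x)=\mathbf Ef(x+\xi)$ with $\xi\sim N(0,I_d)$. Let $b\in\mathbb R^d$ and $M\ge2$. From $f$, $b$, an observation $\bar Z\sim N(\vartheta,I_d/M)$ and independent randomness, one can form a vector $w$ with $\|w\|\le2L$ such that, for every $\vartheta$,*
$$|\log F(\vartheta)-\log F(b)-\mathbf E\,w\cdot(\vartheta-b)|\le2L^2/M.$$

*Proof.* Let $s^2=1-1/M$ and $\varphi(x)=\log\mathbf Ef(x+s\xi)$. The vector $s\nabla\varphi(x)$ is the mean of a law whose density with respect to $N(0,I_d)$ is at most $e^{L^2}$. Such a law has relative entropy at most $L^2$, so its mean has norm at most $\sqrt2L$. Hence $\|\nabla\varphi\|\le2L$.

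Put $\bar\varphi(x)=\mathbf E\varphi(x+\xi/\sqrt M)$. Since $F(x)=\mathbf E\exp\varphi(x+\xi/\sqrt M)$, Jensen's inequality and Gaussian concentration give $0\le\log F-\bar\varphi\le2L^2/M$.

With $U$ uniform on $[0,1]$, take
$$w=\nabla\varphi\Big(b+U(\bar Z-b)+\sqrt{(1-U^2)/M}\;\xi\Big).$$
Then $\mathbf E[w\mid U]=\nabla\bar\varphi(b+U(\vartheta-b))$. Integrating over $U$ gives $\mathbf E\,w\cdot(\vartheta-b)=\bar\varphi(\vartheta)-\bar\varphi(b)$. ∎

We now prove the theorem with $\mathcal F=\sigma(X,Z_{[0,\tau_1]})$ and $r=\sqrt Q$.

**Step 1: replacing the center.** Let $b=b_{ij}$ be the vector of Lemma 3, computed without $X_i,X_j$. The increments of $Z$ on $[\tau_1,\tau_1+h]$ supply $\lfloor h\rfloor$ fresh draws from $N(\theta,I)$. Two of them, with independent signs, can play the roles of $(X_i,Y_i)$ and $(X_j,Y_j)$. Therefore (7) holds for every $u$ computed from $\mathcal F$, $Y_i,Y_j$, and $2M$ further draws, where $M=\lceil\sqrt n\rceil$.

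Let $\mathcal G$ be generated by $Y_i,Y_j$, $Z_{[0,\tau_1]}$ and the observations other than $X_i,X_j$. Let $\tilde{\mathbf P}$ keep the law of these variables, but generate
$$X_i=Y_ib+\xi_i,\qquad X_j=Y_jb+\xi_j.$$

Take any function $f$ of $(X,Z_{[0,\tau_1]},Y_i,Y_j)$ with values in $[0,1]$. Given $\mathcal G$, view $f\vee e^{-L^2}$ as a function of $(Y_iX_i,Y_jX_j)$. Apply Lemma 4 in dimension $2p$ to the centers $(\theta,\theta)$ and $(b,b)$. Writing $w=(w_1,w_2)$, the bound (7) gives
$$\mathbf E[(w_1+w_2)\cdot(\theta-b)\mid\mathcal G,\theta]\prec n^{-1/12}.$$
Consequently, w.o.p.,
$$\mathbf E[f\mid\mathcal G,\theta]=(1+O(\epsilon_n))\,\tilde{\mathbf E}[f\mid\mathcal G]+O(e^{-L^2}). \tag{12}$$
The bound on the failure probability is uniform in $f$. Hence, uniformly in $f$,
$$\mathbf Ef=(1+O(\epsilon_n))\,\tilde{\mathbf E}f+\text{negligible}. \tag{13}$$

**Step 2: bounding $Q$.** Take $(i,j)=(1,2)$. Write $\langle\cdot\rangle=\mathbf E[\cdot\mid\mathcal F]$, $m=\langle\theta\rangle$ and $q=\mathbf E[Y_1\langle Y_1\rangle]$. If $u$ is the direction of $m-b$, then $\|m-b\|=\langle u\cdot(\theta-b)\rangle\prec n^{-1/12}$. Applying (7) again in the direction of $m$ gives
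$$m\cdot\theta-Q\prec n^{-1/12}. \tag{14}$$

Under $\tilde{\mathbf P}$, every $\mathcal F$-measurable estimator of $Y_1$ has mean squared error at least $1-\mathbf E\psi(\|b\|^2)$. Since $1-q=\mathbf E(Y_1-\langle Y_1\rangle)^2$, equations (7) and (13) imply
$$q\le\psi(Q)+O(\epsilon_n). \tag{15}$$

Gaussian conjugacy gives
$$(1+(n+\tau_1)\sigma^2)\,m=\sigma^2\Big(\sum_k\langle Y_k\rangle X_k+Z_{\tau_1}\Big). \tag{16}$$
Also $\nabla_{X_k}\langle Y_k\rangle=m-\langle Y_k\rangle\langle Y_k\theta\rangle$. Gaussian integration by parts and the tower property then give
$$\mathbf E[\langle Y_k\rangle\,\xi_k\cdot\theta]=\mathbf E\|m\|^2-\mathbf E[Y_k\langle Y_k\rangle\,m\cdot\theta].$$
Taking the expected inner product of (16) with $\theta$, we obtain
$$(1+\tau_1\sigma^2)\,\mathbf E\|m\|^2=a\,\mathbf E\big[Y_1\langle Y_1\rangle(\|\theta\|^2-m\cdot\theta)\big]+\lambda\tau_1/n.$$

Now use $\mathbf E\|m\|^2=\mathbf E\,m\cdot\theta$, the bound (14), and $a\mathbf E|\|\theta\|^2-\Delta^2|\le\lambda\sqrt{2/p}$. They give $Q(1+aq)\le\lambda q+\tilde O(n^{-1/12})$. With (15), this yields $Q\le\Psi(Q)+\tilde O(\epsilon_n)$. By Lemma 2(b), $r\le r_*+1/L$ for large $n$.

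**Step 3: the scores.** Set $S_i=b_{i,i+1}\cdot X_i$, with indices modulo $n$, and again write $b=b_{ij}$. Apply (7) to both $b$ and $b_{i,i+1}$ in the direction of their difference. This gives $\|b-b_{i,i+1}\|\prec n^{-1/12}$.

For an $\mathcal F$-measurable unit vector $u$ that does not depend on $X_i$,
$$u\cdot X_i=Y_i\,u\cdot b+Y_i\,u\cdot(\theta-b)+u\cdot\xi_i\prec1.$$
Therefore $S_i-b\cdot X_i\prec n^{-1/12}$, and likewise for $j$.

Let $u$ be the direction of $b$, chosen arbitrarily if $b=0$. For $k\in\{i,j\}$, define
$$S_k'=r\,u\cdot X_k+r(r-\|b\|)Y_k.$$
Since $r-\|b\|\prec n^{-1/24}$, we have $S_k'-S_k\prec n^{-1/24}$. Thus, w.o.p.,
$$|r-\|b\||,\quad|S_k-b\cdot X_k|,\quad|S_k-S_k'|\ \le\ \epsilon_n. \tag{17}$$
Under $\tilde{\mathbf P}$, the pair $(S_i',S_j')$ has exactly the law of $(S,S^\circ)$.

**Step 4: passing to the sphere.** Fix $C$ and condition the prior on $0\le\|\theta\|-\Delta\le n^{-C}$. Since $\|\theta\|/\sigma$ has the $\chi_p$ distribution, $\Delta=\sigma\sqrt p$ and $\sigma\le1$, this event has probability at least $cn^{-C}$. So (12) and (17) still hold w.o.p., and (13) remains valid.

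Projecting $\theta$ onto the sphere changes the law of $(X,Y,Z_{[0,\tau_1]})$ by $O(n^{1/2-C})$ in total variation. The same holds for $\tilde{\mathbf P}$. As $C$ is arbitrary, (13) and (17) hold under the spherical prior, with the same functions $b_{ij}$. This proves (b).

**Step 5: posterior probabilities.** Under $\tilde{\mathbf P}$, the conditional probability of $\{Y_i=y,Y_j=y'\}$ given $\mathcal F$ is
$$\pi_{yy'}=\pi(y\,b\cdot X_i)\,\pi(y'\,b\cdot X_j).$$
Two applications of (13) show that, uniformly over $E\in\mathcal F$,
$$\mathbf P(E,\,Y_i=y,\,Y_j=y')=(1+O(\epsilon_n))\,\mathbf E[\mathbf 1_E\pi_{yy'}]+\text{negligible}.$$
Take $E$ to be the set where the true conditional probability exceeds $(1+C\epsilon_n)\pi_{yy'}$, and then the set where it is below $(1-C\epsilon_n)\pi_{yy'}$. For a large enough constant $C$,
$$|\mathbf P(Y_i=y,Y_j=y'\mid\mathcal F)-\pi_{yy'}|\le C\epsilon_n\pi_{yy'}+R,$$
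where $R\ge0$ has negligible mean.

By (b), (17) and $r=O(\sqrt L)$, for each $C_1$ there is $C_2$ with $\mathbf P(\pi_{yy'}<n^{-C_2})=O(n^{-C_1})$. Markov's inequality then gives $R\le\epsilon_n\pi_{yy'}$ w.o.p. Since $\log\pi$ is $2$-Lipschitz, (17) completes the proof of (a). ∎

### A.3 Proofs of the lower bounds in Theorems 1–3

**Lemma 5.** *Let $\theta$ be uniform on the sphere of radius $\Delta$. Suppose $n(1-\gamma)\to\infty$, and put $\omega_*=n(1-\gamma)\mathcal R_{r_*}(\gamma)$. For every sequence of procedures:*

*(i) If $\mathbf ED\ge n(1-\gamma)$, then $\mathbf EW\ge(1-o(1))\,\omega_*$.*

*(ii) If $\omega_*\ge L$, then $\mathbf P(D\ge n(1-\gamma),\ W\le\omega_*/2)\to0$.*

*Proof.* Use Theorem 4, adding the procedure's independent randomness to $\mathcal F$. Let $e(s)=\pi(-|s|)$ and $\mathcal E=\sum_{i:\hat Y_i\ne0}e(S_i)$. For any $\alpha>0$,
$$\mathcal E\ge\Sigma+\alpha\,(D-n(1-\gamma)),\qquad\text{where}\quad\Sigma=\sum_{i=1}^n(e(S_i)\wedge\alpha)-n\alpha\gamma. \tag{18}$$

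**Step 1: the choice of $\alpha$.** We find $\alpha$ and $\omega\ge(1-o(1))\omega_*$ such that
$$\mathbf E\Sigma=(1+o(1))\,\omega,\qquad\operatorname{Var}\Sigma=O(\sqrt L\,\omega)+o(\omega^2),\qquad\alpha\gamma=o(\omega). \tag{19}$$

If $r<1/L$, then $\max_i|S_i|\le L^{-1/4}$ w.o.p. Take $\alpha=e(L^{-1/4})=1/2-o(1)$ and $\omega=\alpha n(1-\gamma)$. Then $\Sigma=\omega$ w.o.p., and (19) holds.

If $r\ge1/L$, take $t=t_r(\gamma)$, $\alpha=e(rt)\le e^{-2rt}$ and $\omega=n\bar\Phi(r+t)$. Lemma 1 gives $\omega\ge(1-o(1))\omega_*$ and $\omega\ge n^{-O(1)}$. Since $e(S)$ is the posterior error probability in the scalar model,
$$\mathbf E[e(S)\wedge\alpha]=\omega/n+\alpha\gamma.$$
Define $g\le\bar g$ as follows.

- If $t\le r$, take $g=\bar g=e\wedge\alpha$. Here $\gamma\le e^{-(t-r)^2/2}$.
- If $t>r$, take $g=\alpha-(e\wedge\alpha)$ and $\bar g(s)=\alpha\mathbf 1\{|s|\ge rt-\epsilon_n\}$. Here $\mathbf P(|S|\ge rt-\epsilon_n)=O(e^{-(t-r)^2/2})$, because $\epsilon_n/r\le\epsilon_nL$.

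In both cases, Mills' ratio gives
$$\mathbf E\bar g(S)=O(e^{-(t+r)^2/2})=O(\sqrt L\,\omega/n). \tag{20}$$
Also $|g(s)-g(s')|\le C\epsilon_n\bar g(s')$ whenever $|s-s'|\le\epsilon_n$. Theorem 4(b) therefore gives, for $i\ne j$,
$$\mathbf Eg(S_i)=\mathbf Eg(S)+O(\epsilon_n\sqrt L\,\omega/n),\qquad\operatorname{Cov}(g(S_i),g(S_j))=O(\epsilon_nL\,\omega^2/n^2).$$
Together with $g^2\le g$, these prove the first two claims of (19).

The third claim follows from (20) if $t\le r$ or $n(1-\gamma)\ge L$. In the remaining case, $t-r\ge\sqrt L$ and $t+r=O(\sqrt L)$. Mills' ratio then gives
$$\alpha(1-\gamma)\le2e^{-2rt}\bar\Phi(t-r)=O(\omega/n).$$
Since $n(1-\gamma)\to\infty$, this implies $\alpha=o(\omega)$.

**Step 2: the global sign.** Work on the $\mathcal F$-measurable event, of overwhelming probability, where Theorem 4(a) holds for all pairs. For decided indices, put $p_i=\pi(-\hat Y_iS_i)$ and $P=\sum_ip_i$. Both $P$ and $D-P$ are at least $\mathcal E$.

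The product $W(D-W)$ counts pairs consisting of one wrong and one correct decision. Since $\sum_ip_i(1-p_i)\le P(D-P)/D$, for $D\ge2$ we have
$$\mathbf E[W(D-W)\mid\mathcal F]\ge(1-C\epsilon_n)\sum_{i\ne j}p_i(1-p_j)\ge(1-C\epsilon_n-1/D)\,\mathcal E(D-\mathcal E).$$
Suppose $\mathbf E[W\mid\mathcal F]=(1-x)\mathcal E$ with $x\in[0,1]$. By Jensen's inequality and $\mathcal E\le D/2$, the left side is at most $(1-x^2)\mathcal E(D-\mathcal E)$. Hence
$$\mathbf E[W\mid\mathcal F]\ge\big(1-\sqrt{C\epsilon_n+1/D}\big)\,\mathcal E. \tag{21}$$

**Step 3: conclusion.** For (i), fix $D_0\ge5$. Markov's inequality applied to $n-D$ gives $\mathbf P(D\le D_0)\le2\gamma$ for large $n$. Apply (18) to the procedure that abstains entirely when $D\le D_0$. By (19),
$$\mathbf E[\mathcal E\,\mathbf 1\{D>D_0\}]\ge\mathbf E\Sigma-2\alpha\gamma D_0=(1+o(1))\,\omega.$$
By (21), $\mathbf EW\ge(1-2D_0^{-1/2}-o(1))\omega$. Now let $D_0\to\infty$.

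For (ii), (19) gives $\Sigma/\omega\to1$ in probability, and (18) gives $\mathcal E\ge\Sigma$ when $D\ge n(1-\gamma)$. Consider either of the two counts whose minimum is $W$. By Theorem 4(a), its conditional mean is $(1+o(1))\mu$ with $\mu\in\{P,D-P\}$, and its conditional variance is $O(\mu+\epsilon_n\mu^2)$. Since $\mu\ge\mathcal E$ and $\omega\to\infty$, Chebyshev's inequality proves the claim. ∎

**Theorems 1 and 2(ii).** Take a procedure with indecision mass at most $\gamma$ on the sphere. Under the spherical prior, write $\mathbf ED=n(1-\gamma_1)$, so that $\gamma_1\le\gamma$. The worst-case selective risk is at least $\mathbf EW/\mathbf ED$. By Lemmas 5(i) and 1, this is at least
$$(1-o(1))\,\mathcal R_{r_*}(\gamma_1)\ge(1-o(1))\,\mathcal R_{r_*}(\gamma).$$

**Theorem 3(ii).** Put $x=2r_*-z$ and $t=z-r_*-\varepsilon/2$. Define $\gamma$ by
$$1-\gamma=\mathcal C_{r_*}(t)=\Phi(x+\varepsilon/2)+\bar\Phi(z-\varepsilon/2).$$
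The interval $[x+\varepsilon/2,x+\varepsilon]$ lies in $[-z+\varepsilon/2,z-\varepsilon/2]$. Its Gaussian mass is therefore at least that of $[z-\varepsilon,z-\varepsilon/2]$, which exceeds $\bar\Phi(z-\varepsilon/2)$ for large $n$. Thus $1-\gamma\le\Phi(x+\varepsilon)$. Moreover, $\omega_*=n\bar\Phi(z-\varepsilon/2)\ge e^{c\sqrt L}$, so Lemma 5(ii) applies. ∎

### A.4 Proof of Proposition 1

Fix $\theta$ and condition on $Y$. Let $\eta$ denote any quantity that is $\tilde O(n^{-1/2})$. We first use the true $\lambda$ in (4). By Lemma 2(a) and (6), $\lambda-1\ge cL^{-2}$, and the quantities $a,\lambda,r_\ell,d_\ell,c_\ell^{\pm1},1/d_{-1}$ are $\tilde O(1)$. For $\ell<0$ we have $c_\ell=\sqrt\lambda\,d_\ell$.

We use the standard bounds $\|\Xi\|\le\sqrt n+\sqrt p+L$ and $\|\Xi\Xi^\top-pI\|=O(\sqrt{np}+n)$, which hold w.o.p. Together with $\|\Xi\theta\|\le2\sqrt n\Delta$, $n\Delta^2=ap$ and $n\Delta^4=\lambda p$, they give
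$$\|A\|=\tilde O(1),\qquad\|X\|+\|X\theta\|=\tilde O(\sqrt p). \tag{22}$$

**Step 1: an auxiliary iteration.** Let $T_0=\lceil L^4\rceil$. Start from a fixed unit vector $\bar u^{-T_0}$ and empty matrices $U,V,G,H$. At each step $\ell=-T_0,\dots,T$, append one column to each matrix, keeping the columns of $U$ and of $V$ orthonormal.

First append to $U$ a column $\mathbf u$ such that $\bar u^\ell$ lies in the span of $U_\ell$. Append to $G$ the column $(I-V_{\ell-1}V_{\ell-1}^\top)\Xi\mathbf u+V_{\ell-1}\boldsymbol\zeta$. Set
$$\bar x^\ell=r_\ell Y+G_\ell U_\ell^\top\bar u^\ell/\|\bar u^\ell\|,\qquad\bar v^\ell=f_\ell(\bar x^\ell).$$
Then append to $V$ a column $\mathbf v$ such that $\bar v^\ell$ lies in the span of $V_\ell$. Append to $H$ the column $(I-U_\ell U_\ell^\top)\Xi^\top\mathbf v+U_\ell\boldsymbol\zeta'$. Set
$$\bar u^{\ell+1}=\frac{(Y\cdot\bar v^\ell)\,\theta+H_\ell V_\ell^\top\bar v^\ell}{c_\ell\sqrt{np}}.$$
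Here $\boldsymbol\zeta,\boldsymbol\zeta'$ are fresh standard Gaussian vectors at each step.

Given the past, the restriction of $\Xi$ to the orthogonal complements of the current $V$ and $U$ is standard Gaussian. Each new column of $G$ or $H$ is therefore standard Gaussian and independent of the past. Comparing columns also gives
$$\Xi U_\ell=G_\ell+V_{\ell-1}H_{\ell-1}^\top U_\ell-V_{\ell-1}M_\ell,\qquad\Xi^\top V_\ell=H_\ell+U_\ell G_\ell^\top V_\ell-U_\ell M_\ell'. \tag{23}$$
Every entry of $M_\ell$ and $M_\ell'$ is a coordinate of some $\boldsymbol\zeta$ or $\boldsymbol\zeta'$. There are $\tilde O(1)$ columns, so w.o.p.
$$\|M_\ell\|+\|M_\ell'\|=\tilde O(1),\qquad\|H^\top\theta\|=\tilde O(\Delta),$$
$$\|G^\top G-nI\|=\tilde O(\sqrt n),\qquad\|H^\top H-pI\|=\tilde O(\sqrt p).$$

Each $f_\ell$ is odd and satisfies
$$\mathbf Ef_\ell(r_\ell+\zeta)=\mathbf Ef_\ell(r_\ell+\zeta)^2=q_\ell,\qquad\mathbf E\,\zeta f_\ell(r_\ell+\zeta)=d_\ell.$$
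Apply Bernstein's inequality on an $n^{-2}$-net of the unit sphere in dimension $T_0+T+1$. W.o.p., for all $\ell$ and all unit vectors $w$, the vector $v=f_\ell(r_\ell Y+Gw)$ satisfies
$$|Y\cdot v/n-q_\ell|+|\|v\|^2/n-q_\ell|+\|G^\top v/n-d_\ell w\|\le\eta.$$

Substituting these bounds into the definition of $\bar u^{\ell+1}$ gives
$$\|\bar u^{\ell+1}\|=1+O(\eta),\qquad\theta\cdot\bar u^{\ell+1}=r_{\ell+1}+O(\eta). \tag{24}$$
They also give, with errors in Euclidean norm,
$$U_\ell G_\ell^\top\bar v^\ell=nd_\ell\bar u^\ell+\tilde O(\sqrt n),\qquad V_\ell H_\ell^\top\bar u^{\ell+1}=\sqrt\kappa\,\bar v^\ell/c_\ell+\tilde O(1).$$
By (23) and $X=Y\theta^\top+\Xi$, it follows that
$$\|X^\top\bar v^\ell-nd_\ell\bar u^\ell-c_\ell\sqrt{np}\,\bar u^{\ell+1}\|=\tilde O(\sqrt n), \tag{25}$$
$$\|X\bar u^{\ell+1}-\sqrt\kappa\,\bar v^\ell/c_\ell-\bar x^{\ell+1}\|=\tilde O(1). \tag{26}$$
Multiply the vector in (25) by $X/\sqrt{np}$ and use (26) twice. For $-T_0<\ell<T$,
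$$c_\ell\bar x^{\ell+1}=A\bar v^\ell-d_\ell\big(\kappa^{-1/2}\bar x^\ell+\bar v^{\ell-1}/c_{\ell-1}\big)+\tilde O(1). \tag{27}$$

**Step 2: the linear phase reaches the top eigenvector.** For $-T_0<\ell<0$, linearity of $f_\ell$ and the bounds above give
$$\|\bar u^{\ell+1}-\bar u^\ell\|\le\lambda^{-1/2}\|\bar u^\ell-\bar u^{\ell-1}\|+\eta.$$
Since $\lambda-1\ge cL^{-2}$ and $T_0\ge L^4$, the vectors $\bar u^{-2},\bar u^{-1},\bar u^0$ are within $\eta$ of each other. Thus $\bar x^{-2},\bar x^{-1},\bar x^0$ are within $\tilde O(1)$ of each other. Equation (27) at $\ell=-1$ becomes
$$\|(A-\mu I)\bar x^{-1}\|=\tilde O(1),\qquad\mu=\lambda^{1/2}+\lambda^{-1/2}+\kappa^{-1/2}.$$
Also $\|\bar x^{-1}\|^2=n(1+r_0^2)(1+O(\eta))$.

The second singular value of $X$ is at most $\|\Xi\|$. So all eigenvalues of $A$ but the largest are at most $2+\kappa^{-1/2}+\eta$, which is below $\mu$ by at least $cL^{-4}$. Expanding $\bar x^{-1}$ in an eigenbasis gives $|\hat\mu-\mu|\le\eta$, so the estimate of $\lambda$ has error at most $\eta$. The same expansion shows that, after a possible change of sign,
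$$\|x^0-\bar x^{-1}\|+\|x^0-\bar x^0\|=\tilde O(1).$$
The sign is immaterial, because the algorithm is odd in $\hat v$.

**Step 3: stability.** In the algorithm, put $v^{-1}=d_{-1}x^0$. The equation defining the estimate of $\lambda$ gives exactly $x^0=Xu^0-\sqrt\kappa\,v^{-1}/c_{-1}$. Hence the algorithm satisfies (27) for $\ell\ge0$, with estimated constants and no remainder.

The recursions (4) and (27) have Lipschitz constants $\tilde O(1)$ in the range considered, by (22). As $L^{O(T)}=n^{o(1)}$, induction shows that the estimated constants have errors $n^{-1/2+o(1)}$, and that
$$\|x^\ell-\bar x^\ell\|+\|v^\ell-\bar v^\ell\|\le n^{o(1)}\qquad(0\le\ell<T).$$

Finally, let $\|u\|_\theta=\|u\|+|\theta\cdot u|$. By (22), $\|X^\top v\|_\theta/\sqrt{np}\le\eta\|v\|$. The remainder in (25), divided by $\sqrt{np}$, is at most $\eta$ in this norm. So is $\bar u^0-\bar u^{-1}$, by (24) and Step 2.

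Equation (25) at $\ell=-1$ therefore gives $\|u^0-\bar u^0\|_\theta\le\eta$. Induction using (25) gives $\|u^T-\bar u^T\|_\theta\le n^{-1/2+o(1)}$. By (24), the output satisfies $|u\cdot\theta|\ge r_T-n^{-1/2+o(1)}$. Lemma 2(a) completes the proof. ∎

### A.5 Proofs of the upper bounds in Theorems 1–3

Let $\rho_k=|u_k\cdot\theta|$. By Gaussian concentration on $\mathcal B_{k+1}$, for every $\theta$,
$$\mathbf P(\hat r_k>\rho_k)\le e^{-2L^2}. \tag{28}$$
Similarly, $\sqrt{1+\hat r_k^2}\ge\sqrt{1+\rho_k^2}-\tilde O(n^{-1/2})$ w.o.p.

Suppose $r_*\ge L^{-2/3}$. By Lemma 2(c), appending coordinates and removing two folds lower the effective separation by $O(1/L)$. Proposition 1 then shows that, w.o.p., for all $k$,
$$r_*-O(L^{-3/4})\le\hat r_k\le\rho_k. \tag{29}$$

Before their signs are changed, $u_{k-1}$ and $u_k$ are independent of fold $k$. The two sides in step 3 of Algorithm 2 therefore differ, w.o.p., by
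$$(u_{k-1}\cdot\theta)(u_k\cdot\theta)+\tilde O(n^{-1/2})(1+\rho_{k-1}+\rho_k).$$
The first term dominates. After step 3, all $u_k\cdot\theta$ thus have the same sign w.o.p.

Call $i\in\mathcal B_k$ *bad* if $\hat Y_i=-\operatorname{sign}(u_k\cdot\theta)Y_i$. When the signs agree, $W$ is at most the number of bad indices. Being decided and being bad are both unaffected by the sign of $u_k$. Given the data outside $\mathcal B_k$, these events are independent across $i\in\mathcal B_k$, with probabilities
$$\mathcal C_{\rho_k}(t_k)\qquad\text{and}\qquad\bar\Phi(t_k+\rho_k). \tag{30}$$
The first is nondecreasing in $\rho_k$, and the second is decreasing.

**Theorem 1.** If $\gamma'=0$, there are no indecisions. Otherwise, by (28) and (30), the indecision mass is at most $\gamma'+e^{-2L^2}\le\gamma$. This holds for every $\theta$.

If $r_*<L^{-2/3}$, then $\mathcal R_{r_*}(\gamma)=1/2-o(1)$ by Lemma 1, and the bound $W\le D/2$ suffices. Otherwise, (29), (30) and Lemma 1 give
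$$\mathbf EW\le(1+O(L^{-1/4}))\,\mathcal R_{r_*}(\gamma')\,\mathbf ED+\text{negligible}.$$
The difference $\mathcal R_{r_*}(\gamma')-\mathcal R_{r_*}(\gamma)$ is negligible. Since $\mathcal R_{r_*}(\gamma)\ge n^{-O(1)}$ and $\mathbf ED\ge1$, the result follows.

**Theorem 2(i).** The hypothesis and Lemma 1 force $r_*\ge cL^{-1/2}$ and $\delta\ge n^{-O(1)}$. Under (29), we have $\mathcal R_{\hat r_k}(\gamma)\le(1-1/L)\delta$ for large $n$, so $t_k\le t_{\hat r_k}(\gamma)$. By (30), up to negligible terms,
$$\mathbf ED\ge n(1-\gamma),\qquad\mathbf EW\le(1-1/L)\,\delta\,\mathbf ED.$$
The margin $\delta\,\mathbf ED/L$ absorbs the negligible term in the second inequality.

**Theorem 3(i).** Under (29), $t_k+\rho_k\ge z$. Hence $\mathbf P(W>0)\le n\bar\Phi(z)+o(1)\to0$. If $r_*\ge z+\varepsilon$, all thresholds are zero w.o.p., and $D=n$.

In general, put $x=2r_*-z$. Under (29), every decision probability in (30) is at least $\Phi(x-\varepsilon/2)$. Passing to subsequences, there are two cases.

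If $x\to\infty$, then $\mathbf E(n-D)=o(n\bar\Phi(x-\varepsilon))$, and Markov's inequality gives the claim.

If $x$ is bounded above, we may assume $n\Phi(x-\varepsilon)\ge1$, since otherwise there is nothing to prove. Then
$$\Phi(x-\varepsilon/2)\ge(1+c)\,\Phi(x-\varepsilon),\qquad n\Phi(x-\varepsilon/2)\ge e^{c\sqrt L}.$$
Chernoff's inequality in each fold and a union bound over the $K$ folds give $D\ge n\Phi(x-\varepsilon)$ with probability tending to one. ∎
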